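# Credit Fairness and Strategyproofness: How Much Must a Shared Pool Waste?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zahedi and Freeman introduced credit fairness for the repeated sharing of a resource among agents with capped linear utilities. They showed that no anonymous mechanism is credit fair, strategyproof, and Pareto efficient. We ask how much efficiency is attainable when the first two properties must hold exactly. For $n$ agents with equal endowments, the best fraction of optimal welfare that can be guaranteed in every round is $1-(1-o(1))/n$, compared with $1/n$ for the previously known mechanism. A mechanism that withholds at most one endowment per round attains this bound, and no mechanism, anonymous or not, can guarantee asymptotically less waste. If welfare is summed over rounds, the best guarantee is $1-\Theta(1/n)$ for $n\ge3$. The asymptotically optimal mechanism never issues a credit. We show that, with equal endowments, crediting lenders with a constant fraction of their proportional share forces a waste of $\Omega(n^{1/3})$ endowments in some round. For arbitrary endowments, half of the optimal welfare can always be guaranteed.

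## 1 Introduction

We consider agents who pool fixed endowments of a resource and whose demands change from round to round. Zahedi and Freeman [10] proposed *credit fairness* (CF) for this setting. It asks for an account of lending and borrowing under which lenders are served ahead of borrowers. They proved that an anonymous mechanism cannot combine CF with *Pareto efficiency* (PE) and *strategyproofness* (SP), and they gave a mechanism for each pair of the three properties.

Their mechanism for the pair CF and SP is the static one, which hands every agent its own endowment. It shares nothing, and with $n$ equal endowments it may realize only a $1/n$ fraction of the optimal welfare. The impossibility theorem excludes only the fraction $1$. Our goal is to locate the true limit between these extremes.

We find that for equal endowments the limit is asymptotically *one endowment of waste per round*. The positive side is simple. CF obliges the system to credit a lender only if the others could not have been served without that lender. Our mechanism Withhold leaves the largest donation unused, so no lender is ever indispensable. It is SP and CF, and it guarantees a $1-1/n$ fraction of the optimal welfare in every round (Theorem 3).

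Our main result is the matching lower bound. With equal endowments, every SP and CF mechanism must sometimes waste $1-O(n^{-1/12})$ endowments in a single round (Corollary 1). The mechanism may discriminate between agents and use the entire history. The difficulty is that the axioms determine the credits only when nothing is wasted. Otherwise the mechanism can choose different exchange rates in truthful and untruthful runs, and it can use its waste to erase the effects of a misreport.

The proof says more about the axiom itself. Withhold is credit fair without ever repaying anyone, so one might try to strengthen CF by requiring that lenders be credited in proportion to what they lend. Any constant fraction of this requirement raises the necessary waste from one endowment to $\Omega(n^{1/3})$ endowments (Corollary 2). Thus in large equal-endowment pools, bounded waste, SP, and proportional crediting cannot coexist.

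Table 1 summarizes the bounds. The sharp bound concerns efficiency in every round, which is how [10] defines PE, and it is informative only for very large $n$. A separate five-round argument covers all $n\ge3$ and cumulative welfare, with a weaker constant.

| Setting (SP and CF required) | Static mechanism [10] | Achieved here | Best possible is at most |
|---|---|---|---|
| Equal endowments, every round | $1/n$ | $1-1/n$ | $1-(1-9n^{-1/12})/n$ |
| Equal endowments, cumulative, $n\ge3$ | $1/n$ | $1-1/n$ | $1-1/(16n)$ |
| Worst-case endowments, every round | no positive constant | $1/2$ | $47/48$ |

*Table 1: Guaranteed fraction of optimal welfare.*

## 2 Related Work

The closest work is that of Zahedi and Freeman [10], whose model and axioms we use unchanged. Theorem 1 adapts their five-round counterexample. Because it does not assume anonymity, it also shows that their impossibility theorem holds without that assumption. We know of no earlier bound on the efficiency of SP and CF mechanisms beyond those in [10].

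The model goes back to Freeman et al. [5]. They show that static max-min fairness is SP and PE, and they design an SP lending mechanism that is asymptotically efficient for symmetric agents with i.i.d. demands. Vuppalapati et al. [9] propose the credit-based mechanism Karma. Fikioris et al. [4] prove that the worst-case gain from manipulating dynamic max-min fairness is a factor between $\sqrt2$ and $3/2$. The manipulations in [4, 5, 10] share a pattern: an agent under-reports, and later profits both from its own improved standing and from another agent's worsened standing. We use this pattern too, and our contribution is to force it against all mechanisms with limited waste. In a different online model, Aleksandrov and Walsh [1] show that non-wasteful SP mechanisms must be memoryless.

Giving up resources to obtain truthfulness is an established idea. Examples include McAfee's trade reduction [7] and the partial allocation mechanism of Cole et al. [3]. Withhold is in this spirit, and it runs a weighted form of Sprumont's uniform rule [8] on a reduced supply. The efficiency cost of SP has also been studied in one-shot random assignment [2] and multi-resource allocation [6].

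## 3 Preliminaries

There are $n$ agents with endowments $e_i>0$, and $E=\sum_i e_i$. In round $t$, each agent reports a demand $d_{i,t}\ge0$. A *mechanism* maps the reports so far to allocations $a_{i,t}\ge0$ with $\sum_i a_{i,t}\le E$. An agent's utility in a round is the smaller of its allocation and its true demand, and utilities add over rounds. We write $u_{i,t}=\min(a_{i,t},d_{i,t})$ for utility measured against the report, and $x^+=\max(x,0)$. We drop the round index when it is clear.

A mechanism is *strategyproof* if, for every finite horizon and every fixed sequence of reports of the others, truthful reporting maximizes each agent's total utility. If an agent never reports more than its true demand, its true utility is at least $\sum_t u_{i,t}$.

A *credit system* gives each agent a balance $c_{i,t}$ at the start of round $t$. The balance is determined by the history, and $c_{i,1}=0$. Let $\Delta c_{i,t}=c_{i,t+1}-c_{i,t}$.

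**Definition 1** ([10]). A mechanism is *credit fair* if some credit system satisfies the following in every round of every history, for every agent $i$.

- **(CF1)** $\Delta c_i$ lies between $0$ and $e_i-u_i$.
- **(CF2)** If $\sum_{j\ne i}u_j>E-e_i$, then $\Delta c_i\ge\sum_{j\ne i}u_j-(E-e_i)$.
- **(CF3)** $\sum_j\Delta c_j\le0$.
- **(CF4)** $a_i\ge\min(d_i,\ e_i+\min(0,c_i))$.
- **(CF5)** If $a_j>(e_j+c_j)^+$ for some $j$, then $a_i\ge\min(d_i,\ e_i+c_i)$.

We call a credit system a *ledger* for a mechanism if it satisfies all of these conditions except possibly (CF2).

SP and CF together imply *sharing incentives*, meaning that a truthful agent does at least as well as it would alone. Indeed, an agent who always reports $e_i$ keeps a zero balance and always receives at least $e_i$.

**Definition 2.** The *waste* in round $t$ is
$$W_t=\min\Big(E,\sum_i d_{i,t}\Big)-\sum_i u_{i,t}.$$
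A mechanism is *$\rho$-efficient* if $\sum_i u_{i,t}\ge\rho\min(E,\sum_i d_{i,t})$ in every round of every history. It is *cumulatively $\rho$-efficient* if this inequality holds when summed over rounds $1,\dots,T$, for every $T$ and every history.

PE is the case $\rho=1$, and $\rho$-efficiency implies cumulative $\rho$-efficiency. We call a round a *shortage round* if $\sum_i d_i\ge E$, and we call an agent *idle* if it reports $0$.

## 4 Lower Bounds on Waste

Throughout this section endowments are equal, and we normalize them to $e_i=1$. We first collect the consequences of the axioms that we need.

**Lemma 1.** *Every ledger has the following properties in every round.*

1. *Agent $j$ gains at most $(1-u_j)^+$ credits and loses at most $(u_j-1)^+$. In particular, an agent who reports at most $1$ loses none.*
2. *If $c_j\ge0$ and $d_j\ge1$, then $u_j\ge1$. If moreover $d_j=1$, then $\Delta c_j=0$.*
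3. *If $d_i=n$ and $c_i\ge n-1$, then $u_j\le(1+c_j)^+$ for all $j\ne i$.*
4. *If (CF2) also holds, then in a shortage round with waste $W$ every idle agent gains at least $1-W$ credits.*

*Proof.* Part 1 restates (CF1). Part 2 follows from (CF4) and (CF1). If part 3 failed, then (CF5) would give all $n$ units to $i$ while $j$ receives a positive amount. In part 4, the other agents have total utility $n-W$. Apply (CF2) if $W<1$, and (CF1) otherwise. ∎

### 4.1 A Bound for Every Pool Size

**Theorem 1.** *For $n\ge3$ agents with equal endowments, an SP and CF mechanism can be cumulatively $\rho$-efficient only if $\rho\le1-1/(16n)$.*

*Proof.* Agents $4,\dots,n$ always report $1$, so they keep zero balances and each has utility $1$ in every round. The other true demands are as follows.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| Agent 1 | 1 | 2 | 0 | 0 | 3 |
| Agent 2 | 1 | 2 | 1 | 2 | 0 |
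| Agent 3 | 2 | 0 | 2 | 1 | 1 |

Agents 1 and 2 have the same demands in the first two rounds. We may therefore name them so that agent 1 has utility at most $3/2$ in round 2.

Let $\omega=(1-\rho)n$. Every round considered below is a shortage round, so the first $t$ rounds waste at most $\omega t$ in total.

*Truthful run.* In round 1 everyone receives one unit, and all balances stay at zero. Agent 3 gains at least $1-2\omega$ credits in round 2, loses at most $1$ in round 3, and loses none in round 4. By (CF4), its utility in round 5 is at least $1-2\omega$. Agent 1's total utility is thus at most $1+\frac32+(2+2\omega)$.

*Agent 1 reports $0$ in round 1.* Let $W_t$ be the waste in this run.

In round 1, agent 1 gains at least $1-W_1$ credits and agent 2's balance stays at zero. By (CF3), agent 3 loses at least $1-W_1$.

In round 2, if $u_2\le1$ then $u_1\ge2-W_2$. Otherwise (CF5) gives $u_1\ge2-W_1$. After this round, $c_1\ge-W_1$ and $c_3\le W_1$.

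In round 3, agent 1 gains at least $1-W_3$ and agent 2 loses nothing, so agent 3 loses at least $1-W_3$. In round 4, agent 1 gains at least $1-W_4$. Total demand in that round is exactly $n$, so agent 3 gains at most $1-u_3\le W_4$.

Writing $\sigma=W_1+W_3+W_4$, round 5 begins with $c_1\ge2-\sigma$ and $c_3\le\sigma-1$. If $u_3\le\sigma$, then $u_1\ge3-\sigma-W_5$. Otherwise (CF5) gives $u_1\ge3-\sigma$. Agent 1's total utility is therefore at least
$$(2-W_1-W_2)+(3-\sigma-W_5)=5-W_1-\sum_{t=1}^5W_t\ \ge\ 5-6\omega .$$
SP requires $5-6\omega\le\frac92+2\omega$, which gives $\omega\ge1/16$. ∎

### 4.2 The Sharp Bound

The preceding proof compares balances directly, and this stops working when the waste approaches one endowment. We now give an argument that needs only some positive reward for lending.

**Definition 3.** A ledger *has rate $\delta$* if every idle agent gains at least $\delta$ credits in every shortage round in which at least $n/2$ agents are idle.

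**Theorem 2.** *Let $w,k\ge1$ be integers, and let $n\ge2^{26}w^3k^{12}$ agents have equal endowments. No SP mechanism that wastes at most $w$ in every round has a ledger of rate $1/k$.*

The idea is as follows. An agent $i$ saves credits and then meets a long sequence of fresh groups of competitors. By spending its credits in a round, $i$ keeps that round's group out of debt. By staying idle, it lets the group run up a debt that it can collect later.

A symmetry argument shows that some agent can earn little from the entire sequence. Skipping some long block of rounds therefore costs it almost nothing. The mechanism can cancel debts by denying service to debtors, but its waste budget does not suffice for all the groups in that block. The instance then targets the groups whose debts survive.

*Proof.* Suppose that such a mechanism and ledger exist. Set
$$L=16wk^2,\qquad Q=32wk^3L,\qquad H=32k^2,\qquad N=HQ,\qquad K=\frac{N}{kL},\qquad \Gamma=wkn=\frac{Ln}{16k}.$$
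Then $N=2^{14}w^2k^7$ and $K=2^{10}wk^4$, so the assumption on $n$ says that
$$KN\le \frac{n}{4k}.\tag{1}$$

Partition the agents into a single agent $s$, a set $Z$ of $\lceil n/2\rceil$ agents, and the remainder $P$. By (1), $P$ has room for an agent $i$ and disjoint groups $V_1,\dots,V_N\subseteq P\setminus\{i\}$ of size $K$. We choose these in Step 1. We use the following reports, where $S\subseteq[N]=\{1,\dots,N\}$ and $G$ is a union of groups chosen in Step 3.

| Phase | Rounds | $i$ | $s$ | $Z$ | $P\setminus\{i\}$ |
|---|---|---|---|---|---|
| 1 | $kLn$ | $0$ | $n$ | $0$ | $1$ |
| 2, round $m$ | $N$ | $n$ if $m\in S$, else $0$ | $0$ | $0$ | $n$ on $V_m$, else $0$ |
| 3 | $2k^2Ln$ | $0$ | $\lvert Z\rvert+2$ | $0$ | $1$ |
| 4 | $kn$ | $0$ | $n-\lvert G\rvert$ | $0$ | $1$ on $G$, else $0$ |
| 5 | $n$ | $n$ | $0$ | $1$ | $1$ |

Every round is a shortage round. In Phases 1–4 the set $Z$ is idle, so every idle agent gains at least $1/k$ credits per round. In Phases 3 and 4, total demand is exactly $n$. At the end of Phase 1, agent $i$ has at least $Ln$ credits and the rest of $P$ has zero balances.

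Let $f(S)$ be agent $i$'s total utility in Phase 2, measured against its reports. If $S\subseteq S'$, then an agent whose true demands are given by $S'$ could report according to $S$. Hence SP gives $f(S)\le f(S')$.

**Step 1: There is a choice of $i,V_1,\dots,V_N$ with $f([N])<2kLn$.**

For $m\in[N]$, consider the report sequence $r^m$ in which $i$ reports $1$ throughout Phase 1, reports $0$ in the first $m-1$ rounds of Phase 2, and reports $n$ in round $m$. The others report as in the table. Let $g_m$ be the utility of $i$ in round $m$ of this history.

Choose $i,V_1,\dots,V_N$ uniformly at random. Up to round $m$, this history depends only on the sets $V_1,\dots,V_{m-1}$ and $V_m\cup\{i\}$. Conditioned on these sets, $i$ is uniform in $V_m\cup\{i\}$. Therefore $\mathbb E[g_m]\le n/(K+1)$, and we can fix a choice with
$$\sum_m g_m\le\frac{Nn}{K+1}<kLn .$$

Let $r^*$ report $1$ throughout Phase 1 and $n$ throughout Phase 2. An agent with true demands $r^m$ could report $r^*$. This changes nothing in Phase 1, and the agent has no use for resources in the first $m-1$ rounds of Phase 2. Applying SP with the horizon ending at round $m$, we see that $r^*$ yields at most $g_m$ in that round. The total utility from $r^*$ over both phases is thus less than $kLn+kLn$.

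Finally, an agent with true demands $r^*$ could report as in the table with $S=[N]$. SP gives $f([N])<2kLn$.

**Step 2: Some block is cheap to skip.**

Divide $[N]$ into $H$ consecutive blocks of $Q$ rounds. Let $S_h$ be the union of the blocks after the $h$-th, so that $S_0=[N]$ and $S_H=\emptyset$. By Step 1, some $h\in[H]$ satisfies
$$f(S_{h-1})-f(S_h)<\frac{2kLn}{H}=\Gamma.\tag{2}$$
We call the run with $S=S_h$ the *deviating run*.

**Step 3: In the deviating run, some groups remain in debt.**

Let $m$ belong to block $h$. In round $m$ of Phase 2, everyone outside $V_m$ is idle, and these agents gain at least $n/(2k)$ credits in total. By (CF3), $V_m$ loses at least this much. In the other rounds of Phase 2 it gains at most $KN$. By (1), its total balance at the end of Phase 2 is at most $-n/(4k)$.

In a round of Phase 3, each $j\in P\setminus\{i\}$ gains at most $1-u_j$ credits, which is its unmet demand. Total unmet demand equals the waste, because total demand is $n$. These agents therefore gain at most $w\cdot2k^2Ln$ credits over the phase, and none of them loses any.

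Let $J$ index the $L$ groups of block $h$ that gain the least in Phase 3, and put $G=\bigcup_{m\in J}V_m$. Then $G$ gains at most
$$\frac LQ\cdot2wk^2Ln=\Gamma$$
in Phase 3. The same reasoning shows that $G$ gains at most $w\cdot kn=\Gamma$ in Phase 4. At the end of Phase 2 its total balance was at most $-Ln/(4k)=-4\Gamma$. Hence, at the start of Phase 5,
$$\sum_{j\in G}c_j\le-2\Gamma.\tag{3}$$
All reports of the agents other than $i$ are now fixed.

**Step 4: In the deviating run, $i$ obtains at least $2n+\Gamma$ in Phase 5.**

Agent $i$ loses at most $f(S_h)<2kLn$ credits in Phase 2 and gains at least $2kLn$ in Phase 3. It therefore starts Phase 5 with at least $Ln$ credits. If its balance falls below $n$ during the phase, then by Lemma 1(1) its utility in the phase exceeds $(L-1)n\ge2n+\Gamma$.

Otherwise, Lemma 1(3) applies in every round of Phase 5. Fix $j\in G$, and let $c_j^0$ be its balance at the start of the phase. Since $j$ has reported more than $1$ only once, $c_j^0\ge-n$. We claim that $j$'s utility in the phase is at most $n+c_j^0$.

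This is clear if that utility is zero. If it is not, let $\tau\le n$ be the last round of the phase in which $j$ has positive utility, and let $x$ be its utility in the earlier rounds of the phase. Its balance at the start of round $\tau$ is at most $c_j^0+(\tau-1)-x$. By Lemma 1(3), its utility in that round is at most $c_j^0+\tau-x$. This proves the claim.

Every agent outside $G\cup\{i,s\}$ has utility at most $n$ in the phase, and $s$ has none. By (3), the agents other than $i$ obtain at most $n(n-2)-2\Gamma$ together. Total utility in the phase is at least $n(n-w)$. Thus $i$ obtains at least $2n-wn+2\Gamma\ge2n+\Gamma$.

**Step 5: The deviation is profitable.**

Let $i$'s true demands be those in the table with $S=S_h\cup J$, and consider the truthful run. We show that every agent other than $i$ and $s$ starts Phase 5 with a nonnegative balance.

- Agents in no group never report more than $1$, so they never lose credit.
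- The $L$ rounds in $J$ are the first rounds in which $i$ reports a positive demand. It starts with at least $Ln$ credits, so it has at least $n$ at the start of each of them. By Lemma 1(3) and 1(1), the members of $G$ do not go into debt in those rounds. They report at most $1$ in all other rounds.
- Members of the other groups have balances of at least $-n$ before Phase 4. They are idle in that phase and gain at least $kn/k=n$ credits.

By Lemma 1(2), each of these $n-2$ agents has utility $1$ in every round of Phase 5. So $i$ obtains at most $2n$ in that phase. By the monotonicity of $f$ and by (2), its truthful utility is at most
$$f(S_h\cup J)+2n\ \le\ f(S_{h-1})+2n\ <\ f(S_h)+2n+\Gamma .$$
By Step 4, reporting according to $S_h$ earns at least the right-hand side. This contradicts SP. ∎

Our main result follows because, for a credit-fair mechanism, any waste bound below one endowment forces a positive rate.

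**Corollary 1.** *For $n$ agents with equal endowments, an SP and CF mechanism can be $\rho$-efficient only if*
$$\rho\le1-\frac{1-9n^{-1/12}}{n}.$$

*Proof.* The waste in each round is at most $\omega=(1-\rho)n$, and we may assume $\omega<1$. Let $k=\lceil1/(1-\omega)\rceil\le2/(1-\omega)$. By Lemma 1(4), the credit system is a ledger of rate $1/k$. Theorem 2 with $w=1$ gives $n<2^{38}(1-\omega)^{-12}$. Hence $1-\omega<9n^{-1/12}$. ∎

### 4.3 Proportional Crediting

In a given round, let $\beta=\sum_j(u_j-1)^+$ be the amount borrowed, and let $\mu=\sum_j(1-u_j)^+$ be the amount that owners leave unused. Attributing the borrowed units proportionally assigns $(1-u_i)\beta/\mu$ of them to an agent with $u_i<1$.

For $\gamma\in(0,1]$, call a ledger *$\gamma$-proportional* if, in every shortage round, every such agent gains at least $\gamma(1-u_i)\beta/\mu$ credits. By Lemma 1 of [10], the credit system of any CF and PE mechanism is $1$-proportional. The requirement therefore adds nothing to CF when there is no waste.

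**Corollary 2.** *Suppose that an SP mechanism for $n$ agents with equal endowments has a $\gamma$-proportional ledger and wastes at most $\omega$ in every round. Then $\omega\ge2^{-16}\gamma^4n^{1/3}-1$.*

*Proof.* We may assume $\omega\le n/4$. In a shortage round, $\mu-\beta$ equals the waste. If at least $n/2$ agents are idle, then $\mu\ge n/2$, and so $\beta/\mu\ge1/2$. The ledger therefore has rate $\gamma/2$. Applying Theorem 2 with $k=\lceil2/\gamma\rceil\le3/\gamma$ and $w=\lfloor\omega\rfloor+1$ gives $n<2^{26}(\omega+1)^3(3/\gamma)^{12}$, which implies the claim. ∎

## 5 Mechanisms

We now allow arbitrary endowments, and we let agent 1 have the largest.

### 5.1 The Withhold Mechanism

In each round, Withhold sets aside the largest donation, which leaves a supply of
$$C=E-\max_j\,(e_j-d_j)^+ .$$
If $\sum_j d_j\le C$, every agent receives its report. Otherwise $a_j=\min(d_j,\lambda e_j)$, where $\lambda\ge1$ is chosen so that $\sum_j a_j=C$. Such a $\lambda$ exists because $\sum_j\min(d_j,e_j)\le C$.

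**Example.** Take four agents with unit endowments. On reports $(2,2,0,0)$, Withhold allocates $(1.5,1.5,0,0)$. However often this round is repeated, later reports $(2,2,2,2)$ yield $(1,1,1,1)$. Agents 3 and 4 are never repaid.

**Theorem 3.** *Withhold is anonymous, SP, CF, and $(1-e_1/E)$-efficient.*

*Proof.* Anonymity is immediate. In each round, either all demands are met or total utility is $C\ge E-e_1$. This gives the efficiency bound.

For CF, set all balances to zero. Conditions (CF1) and (CF3) are then trivial. Conditions (CF4) and (CF5) hold because $a_i\ge\min(d_i,e_i)$. This inequality also gives $u_i+(e_i-d_i)^+\ge e_i$, so
$$\sum_{j\ne i}u_j\le E-(e_i-d_i)^+-u_i\le E-e_i .$$
The premise of (CF2) thus never holds.

For SP, it suffices to consider one round, since the mechanism is memoryless. An agent whose truthful demand is not met has $d_i>a_i=\lambda e_i\ge e_i$. A report that obtains more must exceed $e_i$, so it leaves $C$ unchanged. It must also either raise $\lambda$ or cause all reports to be met. In both cases no other agent receives less, so the total exceeds $C$. This is a contradiction. ∎

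Together with Corollary 1 and Theorem 1, this determines the optimal guarantees.

**Corollary 3.** *For $n$ agents with equal endowments, the supremum of $\rho$ over $\rho$-efficient SP and CF mechanisms is $1-(1-o(1))/n$ as $n\to\infty$. For cumulative efficiency and $n\ge3$, the supremum lies between $1-1/n$ and $1-1/(16n)$.*

### 5.2 The Bank Mechanism

Withhold performs poorly when one agent owns most of the pool. For that case we use a second mechanism, Bank, in which only agent 1 extends credit.

Each agent $j\ge2$ has a debt $q_j$, initially zero. In each round, let $x_j=(d_j-e_j)^+$ and $y_j=\min(e_j,q_j)$. Agent 1 lends its spare units, or collects debts, in index order:
$$z_j=\begin{cases}\ \ \min\big(x_j,\ (e_1-d_1-\sum_{2\le l<j}x_l)^+\big)&\text{if }d_1\le e_1\quad\text{(a lending round)},\\[2pt] -\min\big(y_j,\ (d_1-e_1-\sum_{2\le l<j}y_l)^+\big)&\text{if }d_1>e_1\quad\text{(a collection round)}.\end{cases}$$
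Put $z_1=-\sum_{j\ge2}z_j$. Every agent $i$ receives $a_i=\min(d_i,e_i+z_i)$, and each debt is updated to $q_j+z_j$.

**Theorem 4.** *Bank is SP, CF, and $(e_1/E)$-efficient.*

The proof appears in Appendix A. Endowments are public, so we may use whichever of the two mechanisms has the better guarantee.

**Corollary 4.** *For every endowment profile, some SP and CF mechanism is $\max(e_1/E,\,1-e_1/E)$-efficient, and hence $1/2$-efficient.*

Theorem 1 with $n=3$ shows that the constant $1/2$ cannot be raised above $47/48$.

## 6 Conclusion

In large pools with equal endowments, the worst-case price of combining credit fairness with strategyproofness is asymptotically one endowment in a round. This is exactly the waste at which (CF2) can be satisfied without issuing credit. For any fixed smaller waste, lenders must be credited, and in a large enough pool those credits can be exploited. Requiring proportional crediting makes the necessary waste grow with the size of the pool.

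Several questions remain open. We have not determined whether $1-1/n$ is exactly optimal for a fixed $n\ge3$, nor the leading constant for cumulative welfare. For arbitrary endowments, a gap remains between $1/2$ and $47/48$. Finally, can a strategyproof mechanism credit lenders proportionally while wasting only $o(n)$ endowments per round?

## A Omitted Material from Section 5

### A.1 Proof of Theorem 4

Debts stay nonnegative, each $e_i+z_i$ is nonnegative, and $\sum_i z_i=0$. The allocation is therefore feasible. With $X=\sum_{j\ge2}x_j$ and $Y=\sum_{j\ge2}y_j$, we have
$$a_1=\min(d_1,\ e_1+Y),\qquad e_1+z_1=\max(e_1-X,\ a_1).\tag{4}$$

**Efficiency.** In a collection round, $u_1\ge e_1$. In a lending round, either all demands are met or all of agent 1's spare units are lent. In the latter case, total utility is at least $e_1$.

**Credit fairness.** Set $c_j=-q_j$ for $j\ge2$ and $c_1=\sum_{j\ge2}q_j$, so that $\Delta c_i=-z_i$. Then (CF3) holds with equality.

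We always have $u_i\le e_i+z_i$, with equality when $z_i>0$. This gives (CF1). It also gives (CF2), because
$$\sum_{j\ne i}u_j-(E-e_i)\le\sum_{j\ne i}z_j=\Delta c_i .$$

Each $j\ge2$ receives at least $\min(d_j,e_j+c_j)$, and agent 1 receives at least $\min(d_1,e_1)$. This gives (CF4). It also gives (CF5) whenever $a_1=d_1$. If $a_1<d_1$, then $z_j=-y_j$ for all $j\ge2$. In that case $a_j\le(e_j+c_j)^+$ for $j\ge 2$ and $a_1\le e_1+c_1$, so the premise of (CF5) is false.

**Strategyproofness.** Fix a horizon, an agent, and the reports of the others. By backward induction, it suffices to show that in any state the agent cannot gain by misreporting in one round and then reporting truthfully.

*An agent $j\ge2$.* The amount offered to $j$ in a lending round does not depend on any report of $j$. Neither does the amount still sought from $j$ in a collection round. Its only relevant state is therefore $q_j$.

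Compare two truthful continuations that start with different debts. In a lending round they give the same utility, and the gap between the debts is unchanged. In a collection round, the larger debt leads to a weakly larger repayment and remains weakly larger. The resulting loss in utility is nonnegative and is at most the amount by which the gap shrinks. Hence an extra debt of $\varepsilon$ lowers future utility by an amount in $[0,\varepsilon]$.

A misreport in a collection round does not change the debt and cannot raise current utility. In a lending round, a misreport that weakly enlarges the loan cannot raise current utility, and it weakly raises the debt. A misreport that shrinks the loan by $\varepsilon$ loses at least $\varepsilon$ immediately and recovers at most $\varepsilon$ later.

*Agent 1.* Compare two truthful continuations from debt vectors $q\le q'$. In a lending round, the utilities and the increments to the debts are the same in both. In a collection round, the new debt of $j$ is
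$$\max(0,\ q_j-e_j,\ q_j-R_j),\qquad R_j=\Big(d_1-e_1-\sum_{2\le l<j}y_l\Big)^+ .$$
Since $R_j$ is nonincreasing in the debts, the order $q\le q'$ is preserved. By (4), utility in that round is weakly larger under $q'$. The difference equals the decrease in $\sum_j(q'_j-q_j)$. Hence raising the debts by a total of $\varepsilon$ raises future utility by an amount in $[0,\varepsilon]$.

Each $z_j$ with $j\ge2$ is nonincreasing in agent 1's report. Over-reporting thus weakly lowers all debts, and by (4) it cannot raise current utility. Under-reporting weakly raises all debts, by a total equal to the decrease in $z_1$. By (4), this total is at most the decrease in $a_1$, which is the immediate loss in utility. Neither deviation is profitable. ∎
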